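# A spectral representation for the joint tails of Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wadsworth and Tawn described the joint tail of a random vector with exponential margins by a homogeneous function $\kappa$, which gives the decay rate along each ray. This function resembles the exponent function of a max-stable law. In general, however, it is not convex, has no spectral representation, and is not determined by the coefficient of tail dependence. We show that for a broad class of Markov processes the resemblance is an identity. Suppose that a stationary Markov process in continuous time is stochastically monotone in both time directions, and that its bivariate decay rates exist. Then, apart from two degenerate cases, its decay rates in every dimension are those of an inverted moving maximum process with a log-concave storm profile. Every log-concave profile occurs. For reversible processes, including all stationary regular diffusions on the line, it suffices that the coefficient of tail dependence exists at each lag, and the profile is found by differentiating its reciprocal. We also give a representation without stationarity.

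## 1. Introduction

Classical multivariate extreme value theory rests on a representation theorem. In unit Fréchet margins, every limit law of componentwise maxima has the form $\exp\{-\ell(1/x_1,\dots,1/x_d)\}$, where
$$\ell(\mathbf x)=\int\max_i\{x_if_i(s)\}\,ds \tag{1.1}$$
for some probability densities $f_1,\dots,f_d$ (de Haan [4]). We call such an $\ell$ an *exponent function*. Under asymptotic independence $\ell(\mathbf x)=\sum x_i$, and the limit does not say how fast joint tail probabilities decay.

Let $(X_1,\dots,X_d)$ have standard exponential margins. Ledford and Tawn [9] measured this decay on the diagonal by the coefficient of tail dependence $\eta$, for which $\mathsf P(X_1>u,X_2>u)=e^{-u/\eta+o(u)}$. In [10] they used $\eta$, as a function of the lag, to summarize time series. Heffernan and Tawn [8] instead conditioned on one component being large. Wadsworth and Tawn [19] allowed the components to grow at different rates. Their regular variation assumption implies the existence of
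$$\kappa(\mathbf x)=-\lim_{u\to\infty}u^{-1}\log\mathsf P(X_1>ux_1,\dots,X_d>ux_d),\qquad \mathbf x\in\mathbb R_+^d, \tag{1.2}$$
which governs extrapolation along rays.

A central observation of [19] is that $\kappa$ behaves much like $\ell$. Likewise, the angular dependence function $\lambda(\omega)=\kappa(\omega,1-\omega)$ behaves much like Pickands' dependence function. The match is exact for *inverted max-stable* laws, whose survivor function is $e^{-\ell(\mathbf x)}$, and these are a standard model for asymptotically independent processes [18]. To our knowledge, no limit theorem explains why a process should have decay rates of this form. Even convexity of $\kappa$ needs a further condition, such as the inequality in Proposition 1 of [19] or log-concavity of the survivor function (Siburg [15]).

Later work related $\kappa$ to large deviations and to limit sets of sample clouds (de Valk [5], Nolde and Wadsworth [12]). For Markov structures, Papastathopoulos et al. [13] derived conditional limits from a given transition kernel. Papastathopoulos and Wadsworth [14] showed how dependence coefficients propagate along a graph when the limit sets of its cliques are given. These results take the local tail behaviour as an input. We ask which tail behaviours are possible.

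For a Markov process $(X_t)$, write $\kappa_{\mathbf t}$ for the limit (1.2) at times $t_1<\dots<t_d$. We prove the following for stationary processes that are stochastically monotone forwards and backwards in time.

1. If the bivariate limits exist, then $\kappa_{\mathbf t}$ is always the maximum, or always the sum, or
$$\kappa_{\mathbf t}(\mathbf x)=\ell^f_{\mathbf t}(\mathbf x):=\int_{\mathbb R}\max_i\{x_if(s+t_i)\}\,ds \tag{1.3}$$
for all $d$, $\mathbf t$ and $\mathbf x$, with a single **log-concave** density $f$ (Theorem 1). This is the exponent function of the moving maximum, or storm, process with profile $f$ (Smith [16]).
2. If the process is reversible, it is enough that $\eta(t)$ exists at each lag $t$. The limits on all other rays, and in all dimensions, then exist automatically, and $f(s)=(1/\eta)'(2|s|)$ (Theorem 2).
3. Every log-concave density is the profile of some such process, not necessarily reversible (Theorem 3).

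No transition density, generator or smoothness is assumed.

Two ingredients are borrowed. Tehranchi [17], studying call prices, showed that one-parameter semigroups of certain convex functions correspond to log-concave densities; Awan and Dong [2] have a related result in differential privacy. Proposition 3 below is Tehranchi's classification in our notation. Our decay rates are not known in advance to be convex, and in Theorem 2 they are not known to exist. To identify them we adapt the exposed point argument of the Gärtner–Ellis theorem [6].

Section 2 derives the representation, Section 3 treats reversible processes, and Section 4 proves the converse. Section 5 covers non-stationary processes and discrete time. Section 6 gives links to existing theory and examples, and Section 7 concludes.

## 2. Decay rates of monotone Markov processes

### 2.1. Assumptions

We consider real-valued Markov processes through their finite-dimensional distributions. Call $(X_t)$ *monotone* if $\mathsf E\{\varphi(X_t)\mid X_s=x\}$ has a non-decreasing version for every bounded non-decreasing $\varphi$, both when $s<t$ and when $s>t$. Until Section 5, the process is monotone, stationary and indexed by $\mathbb R$.

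Stationary regular diffusions on an interval and stationary birth–death processes are reversible. They are also monotone, because two copies cannot cross without meeting.

Margins are taken to be standard exponential. A process $Y$ with another marginal distribution function $G$ is replaced by
$$X_t=-\log[1-G(Y_t)+\xi_t\{G(Y_t)-G(Y_t-)\}], \tag{2.1}$$
where the $\xi_t$ are uniform on $(0,1)$, independent of each other and of $Y$. This preserves stationarity, monotonicity, reversibility and the Markov property. Moreover $Y_t$ is a non-decreasing function of $X_t$, and this function is asymptotic to the identity if $-\log\{1-G(y)\}\sim y$.

Put
$$K^u_{\mathbf t}(\mathbf x)=-u^{-1}\log\mathsf P(X_{t_i}>ux_i\text{ for all }i),$$
and write $K_t^u$, $\kappa_t$ and $\ell_t^f$ when $\mathbf t=(0,t)$.

A log-concave density $f$ is taken to be positive, and hence continuous, on an interval $(a,b)$, and zero elsewhere. Its distribution function is $F$, and $\bar F=1-F$. By log-concavity, the translates $f_i=f(\cdot+t_i)$ satisfy
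$$f_i(s)f_j(s')\le f_i(s')f_j(s),\qquad i<j,\quad s<s'. \tag{2.2}$$
Thus $xf(s-t)-yf(s)$ changes sign at most once, from negative to positive, and
$$\ell^f_t(x,y)=\sup_s\{x\bar F(s-t)+yF(s)\}. \tag{2.3}$$

### 2.2. Consequences of monotonicity

Let $\mathcal K$ be the set of functions $K$ on $\mathbb R_+^2$ that are non-decreasing and 1-Lipschitz in each argument, with $K(x,0)=x$ and $K(0,y)=y$. Its members satisfy $\max(x,y)\le K(x,y)\le x+y$. It is compact under locally uniform convergence.

**Property 1.** *$K^u_t\in\mathcal K$.*

*Proof.* By monotonicity, $\mathsf P(X_t>uy\mid X_0>ux)$ is non-decreasing in $x$. Hence $K^u_t(x,y)-x$ is non-increasing in $x$. Reversing time gives the same for $y$. The other conditions are immediate. ∎

**Property 2.** *Suppose that $K^u_{(t_i,t_{i+1})}\to K^{(i)}$ for each $i<d$, along some sequence $u\to\infty$. Then, locally uniformly along that sequence,*
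$$K^u_{\mathbf t}(\mathbf x)\to\min_{\mathbf y\ge\mathbf x}\Big\{\sum_{i=1}^{d-1}K^{(i)}(y_i,y_{i+1})-\sum_{i=2}^{d-1}y_i\Big\}. \tag{2.4}$$

*Proof.* The case $d=2$ is clear, and we use induction. Let $Z=X_{t_{d-1}}$ and $z_0=ux_{d-1}$, and set
$$A=\{X_{t_i}>ux_i,\ i\le d-2\},\qquad B=\{X_{t_d}>ux_d\}.$$
Successive conditioning shows that $q_A(z)=\mathsf P(A\mid Z=z)$ and $q_B(z)=\mathsf P(B\mid Z=z)$ are non-decreasing. By the Markov property,
$$\mathsf P(A,Z>z_0,B)=\int_{z_0}^\infty q_A(z)q_B(z)e^{-z}\,dz.$$

Set $\Pi(z)=e^z\,\mathsf P(A,Z>z)\,\mathsf P(B,Z>z)$ and $\Pi^*=\sup_{z\ge z_0}\Pi(z)$. Chebyshev's inequality for similarly ordered functions, applied on $(z,\infty)$, shows that the integral is at least $\Pi(z)$ for each $z\ge z_0$. Also $q_A(z)\le\mathsf P(A\mid Z>z)$, and likewise for $B$, so the integrand is at most $\min(\Pi^*,e^{-z})$. Therefore
$$\Pi^*\le\mathsf P(A,Z>z_0,B)\le\Pi^*(1-\log\Pi^*).$$
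Now
$$-u^{-1}\log\Pi^*=\inf_{y\ge x_{d-1}}\{K^u_{(t_1,\dots,t_{d-1})}(x_1,\dots,x_{d-2},y)+K^u_{(t_{d-1},t_d)}(y,x_d)-y\}.$$
The expression in braces is at least $y$, and it converges locally uniformly by induction. So the infimum can be restricted to a bounded range, and it converges to the right side of (2.4). The factor $1-\log\Pi^*$ is $O(u)$ and does not affect the limit. ∎

Formula (2.4) is a counterpart, for survivor functions, of the factorization of gauge functions along a chain in [14].

A *limit family* $(K_t)_{t>0}$ is a cluster point of $(K^u_t)_{t>0}$, as $u\to\infty$, in the compact product space $\mathcal K^{(0,\infty)}$. At any finite set of lags it is a limit along a sequence. All the $\kappa_t$ exist precisely when there is only one limit family. A limit family need not be homogeneous.

**Property 3.** *Every limit family satisfies*
$$K_{s+t}(x,z)=\min_{y\ge0}\{K_s(x,y)+K_t(y,z)-y\}, \tag{2.5}$$
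*and $K_t$ is non-decreasing in $t$.*

*Proof.* Take $d=3$ and $x_2=0$ in (2.4). The expression in braces is at least $K_s(x,y)+(z-y)_+\ge K_s(x,z)$. ∎

For $0\le p<1$, define
$$T_t(x,p)=\min_{y\ge0}\{K_t(x,y)-py\}.$$
This is concave and non-increasing in $p$, and lies in $[(1-p)x,x]$. By (2.5),
$$T_{s+t}(x,p)=\min_{y\ge0}\{K_s(x,y)-y+T_t(y,p)\}. \tag{2.6}$$

**Property 4.** *Let $0<p<1$ and $q<1$. Let $\log g$ be measurable and locally bounded, with $\log g(z)\sim pz$. If $\mathsf E\{g(X_t)\mid X_0=z\}\le e^{qz+o(z)}$, then $T_t(x,p)\ge(1-q)x$ for every limit family. The same holds with both inequalities reversed.*

*Proof.* We have
$$\mathsf E(e^{pX_t};X_0>ux)=e^{-ux}+pu\int_0^\infty e^{-u\{K^u_t(x,y)-py\}}\,dy.$$
Since $K^u_t(x,y)\ge y$, Laplace's method shows that this is $e^{-uT_t(x,p)+o(u)}$ along a sequence with $K^u_t\to K_t$. The function $T_t(x,\cdot)$ is continuous on $(0,1)$, so the same holds with $g(X_t)$ in place of $e^{pX_t}$. For $x>0$, conclude by integrating the assumed bound against $e^{-z}$ over $z>ux$. The case $x=0$ is trivial. ∎

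### 2.3. Identifying a limit family

The transform $T_t$ only sees the convex minorant of $K_t(x,\cdot)$. For the families that concern us, it nevertheless determines $K_t$.

**Proposition 1.** *Let $(K_t)$ be a limit family, $f$ a log-concave density and $s^*\in[a,b]$. Suppose that, for every $t>0$,*

(i) *$T_t(x,F(s))=x\bar F(s-t)$ for $x\ge0$ and $a<s<s^*$;*

(ii) *$\min_x\{K_t(x,y)-\bar F(r)x\}=yF(r+t)$ for $y\ge0$ and $s^*<r<b$.*

*Then $K_t=\ell^f_t$ for every $t>0$.*

Condition (ii) is condition (i) for the time-reversed process, with $f(-\,\cdot)$ and $-s^*$.

*Proof.* We first show that, for $a<r<s<b$,
$$K_{s-r}(x,y)\ge x\bar F(r)+yF(s),\quad\text{with equality if }xf(r)=yf(s). \tag{2.7}$$
Let $s<s^*$ and $t=s-r$. The inequality follows from (i). Given $x$, let $y$ attain the minimum in $T_t(x,F(s))$. Then $s'\mapsto x\bar F(s'-t)+yF(s')$ has a local maximum at $s$. Differentiation gives $y=xf(r)/f(s)$, which proves the equality.

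The case $r>s^*$ follows in the same way from (ii). The cases $s=s^*$ and $r=s^*$ follow by continuity, keeping the lag fixed. If $r<s^*<s$, apply (2.7) for the pairs $(r,s^*)$ and $(s^*,s)$ inside (2.5). The intermediate variable cancels because $F(s^*)+\bar F(s^*)=1$, which gives the inequality. Taking that variable to be $xf(r)/f(s^*)$ gives the equality.

Now let $t<b-a$. The supremum in (2.3) may be restricted to $s\in(a+t,b)$, so (2.7) gives $K_t\ge\ell_t^f$. On this interval $\rho(s)=f(s-t)/f(s)$ is positive and continuous. For $x,y>0$ there are thus three cases.

- If $y/x=\rho(s)$ for some $s$, the equality in (2.7) gives $K_t(x,y)\le\ell^f_t(x,y)$.
- If $y/x<\rho(s)$ for all $s$, the Lipschitz property and (2.7) give
$$K_t(x,y)\le K_t\{y/\rho(s),y\}+x-y/\rho(s)\le x+yF(s).$$
As $s\downarrow a+t$ we have $\bar F(s-t)\to1$, so again $K_t(x,y)\le\ell^f_t(x,y)$.
- If $y/x>\rho(s)$ for all $s$, then $K_t(x,y)\le K_t\{x,x\rho(s)\}+y-x\rho(s)\le x\bar F(s-t)+y$. Let $s\uparrow b$.

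Finally, let $t\ge b-a$. Then $K_t\ge K_{t'}=\ell^f_{t'}$ for $t'<b-a$, and $\ell^f_{t'}(x,y)\to x+y$ as $t'\uparrow b-a$. Hence $K_t(x,y)=x+y=\ell^f_t(x,y)$. ∎

The next result takes us from two dimensions to any number.

**Proposition 2.** *Let $f_1,\dots,f_d$ be probability densities satisfying (2.2), and let $K^{(i)}(x,y)=\int\max(xf_i,yf_{i+1})$. Then the right side of (2.4) equals $\int\max_i x_if_i$.*

*Proof.* With $g_i=y_if_i$, the expression to be minimized is
$$\int\Big\{g_1+\sum_{i<d}(g_{i+1}-g_i)_+\Big\}\ \ge\ \int\max_ig_i\ \ge\ \int M,\qquad M=\max_ix_if_i.$$
Choose $y_j$ to be the largest number such that $y_jf_j\le M$ everywhere. Then $\mathbf y\ge\mathbf x$, and the second inequality is an equality.

The first is also an equality if $g_1(s),\dots,g_d(s)$ is unimodal for every $s$. Fix $s$ and $i<j<n$, and suppose that $\mu=\min\{g_i(s),g_n(s)\}>0$. Apply (2.2) to the pair $(i,j)$ when $s'\ge s$, and to $(j,n)$ when $s'\le s$. This gives $\mu f_j(s')\le f_j(s)M(s')$ for every $s'$. Thus $f_j(s)>0$ and $y_j\ge\mu/f_j(s)$. So $g_j(s)\ge\mu$, which proves unimodality. ∎

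### 2.4. The representation

We include a short proof of the following classification.

**Proposition 3** (Tehranchi [17]). *Let $\psi_t$, $t>0$, be convex functions on $[0,1)$ with $0\le\psi_t(p)\le p$ and $\psi_{s+t}=\psi_s\circ\psi_t$. Then either every $\psi_t$ is the identity, or every $\psi_t$ is zero, or $\psi_t(p)=F\{F^{-1}(p)-t\}$ on $(0,1)$ for a log-concave density $f$.*

*Proof.* The $\psi_t$ decrease with $t$. A convex function below the identity that has a fixed point in $(0,1)$ is the identity. Excluding the first case, we therefore have $\psi_t(p)<p$ for all $t,p>0$.

As $t\downarrow0$, $\psi_t$ increases to a convex function $\psi_{0+}$, locally uniformly by Dini's theorem. This function is idempotent, so it is zero or the identity. Excluding the second case, it is the identity. The semigroup law then makes $t\mapsto\psi_t(p)$ continuous.

Let $\delta_t=1/2-\psi_t(1/2)$. The functions $\{p-\psi_t(p)\}/\delta_t$ are concave and lie between $2\min(p,1-p)$ and $2$. Along some sequence $t_n\downarrow0$ they converge, locally uniformly on $(0,1)$, to a positive concave function $h_0$. With $\Theta(p)=\int_{1/2}^p dq/h_0(q)$, we get $\Theta(q)-\Theta\{\psi_{t_n}(q)\}\sim\delta_{t_n}$ locally uniformly. Summing over $\lfloor t/t_n\rfloor$ steps gives
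$$\Theta(p)-\Theta\{\psi_t(p)\}=t\lim_n\delta_{t_n}/t_n\qquad\text{whenever }\psi_t(p)>0.$$
In particular the limit exists and equals some $c\in(0,\infty)$.

Let $F$ have quantile function $\Theta/c$. The formula for $\psi_t(p)$ holds while $\psi_t(p)>0$, and afterwards by continuity and monotonicity in $t$. The density is $f=c\,h_0\circ F$ on $(a,b)$, and $(\log f)'=c\,h_0'\circ F$ is non-increasing. ∎

**Theorem 1.** *Let $(X_t)$ be a stationary monotone Markov process for which $\kappa_t$ exists at every lag $t>0$. Then $\kappa_{\mathbf t}$ exists for every $\mathbf t$, and exactly one of the following holds for all $\mathbf t$:*

(a) *$\kappa_{\mathbf t}(\mathbf x)=\max_i x_i$;*

(b) *$\kappa_{\mathbf t}(\mathbf x)=\sum_i x_i$;*

(c) *$\kappa_{\mathbf t}=\ell^f_{\mathbf t}$ for a log-concave density $f$, unique up to translation.*

*Proof.* Existence follows from Property 2. The limits $\kappa_t$ are homogeneous, so $T_t(x,p)=x\{1-\psi_t(p)\}$ with $\psi_t$ convex and $0\le\psi_t(p)\le p$. By (2.6), $\psi_{s+t}=\psi_s\circ\psi_t$, so Proposition 3 applies.

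If $\psi_t$ is the identity, then $\kappa_t(1,y)=(1+y)/2$ for some $y$. Since $\kappa_t(1,y)\ge\max(1,y)$, this forces $y=1$ and $\kappa_t(1,1)=1$. Taking every $y_i=\max_jx_j$ in (2.4) gives (a).

If $\psi_t=0$, then $\kappa_t(x,y)\ge x+py$ for every $p<1$, and (2.4) gives (b).

In the remaining case, Proposition 1 with $s^*=b$ gives $\kappa_t=\ell_t^f$, and Proposition 2 gives (c). For uniqueness, (2.3) shows that $\min_y\{\ell_t^f(1,y)-F(s)y\}=\bar F(s-t)$ for $a<s<b$, the minimum being attained at $y=f(s-t)/f(s)$. Thus the $\ell^f_t$ determine $F\{F^{-1}(p)-t\}$. Differentiating at $t=0$ determines $(F^{-1})'$. ∎

We call $f$ the *profile* of the process.

## 3. From the diagonal to every ray

For reversible processes, a logarithmic form of the Ledford–Tawn assumption suffices.

**Theorem 2.** *Let $(X_t)$ be a stationary, reversible, monotone Markov process. Suppose that*
$$k(t)=\frac1{\eta(t)}=-\lim_{u\to\infty}u^{-1}\log\mathsf P(X_0>u,X_t>u)$$
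*exists for every $t>0$. Then all the limits $\kappa_{\mathbf t}$ exist. Case* (a) *holds if $k\equiv1$, and case* (b) *holds if $k\equiv2$. Otherwise* (c) *holds, with the symmetric profile defined by*
$$F(s)=\frac1{2\eta(2s)},\qquad s>0. \tag{3.1}$$

*Proof.* Let $(K_t)$ be any limit family. Each $K_t$ is symmetric, and $K_t(x,x)=xk(t)$. We show that these facts determine the family.

*Step 1: concavity.* By (2.5) and symmetry, $xk(2s)=\min_y\{2K_s(x,y)-y\}$. Using (2.5) again,
$$K_{s+t}(x,z)\ge\tfrac12\{xk(2s)+zk(2t)\}. \tag{3.2}$$
With $x=z$, this says that $k$ is midpoint concave. As $k$ is non-decreasing, it is concave and continuous on $(0,\infty)$. With $s=t=r/2$, inequality (3.2) gives
$$K_r(y,z)\ge\tfrac12(y+z)k(r). \tag{3.3}$$
If $k\equiv2$, then (3.3) shows that $K_t$ is the sum. If $k\equiv1$, monotonicity shows that $K_t$ is the maximum. We now exclude these two cases.

*Step 2: the transform.* For $r,t>0$, two applications of (2.5) give
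$$xk(2t+r)=\min_{y,z}\{K_t(x,y)+K_r(y,z)+K_t(x,z)-y-z\}.$$
By (3.3), the expression in braces is at least
$$\{K_t(x,y)-py\}+\{K_t(x,z)-pz\},\qquad p=1-k(r)/2,$$
with equality when $y=z$. Hence $xk(2t+r)=2T_t(x,p)$. Define $F(s)=1-k(-2s)/2$ for $s<0$. This function is convex and non-decreasing, and we have shown that
$$T_t(x,F(s))=x\{1-F(s-t)\},\qquad s<0. \tag{3.4}$$

*Step 3: the limits of $F$.* Take $s<0$ with $p=F(s)>0$, which is possible since $k\not\equiv2$. Let $y$ attain the minimum in $T_t(1,p)=1-p+\varepsilon$, where $\varepsilon=F(s)-F(s-t)$. From $K_t(1,y)\ge\max(1,y)$ and $p\le1/2$, we get $|y-1|\le\varepsilon/p$. The function $y\mapsto K_t(1,y)-py$ is 1-Lipschitz, so
$$k(t)-1\le\{1+1/F(s)\}\{F(s)-F(s-t)\}.$$
Letting $t\downarrow0$ gives $k(0+)=1$, that is, $F(0-)=1/2$. If $F(-\infty)$ were positive, letting $s\to-\infty$ would give $k\equiv1$. So $F$ extends to a continuous symmetric distribution function, which satisfies (3.1).

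*Step 4: log-concavity.* Let $a=\inf\{s:F(s)>0\}$, and let $f$ be the right derivative of $F$ on $(-\infty,0)$. It is positive and non-decreasing on $(a,0)$. Since $T_t(1,\cdot)$ is concave, (3.4) shows that $F\{F^{-1}(p)-t\}$ is convex on $(0,1/2)$. Its right derivative at $p=F(s)$, namely $f(s-t)/f(s)$, is therefore non-decreasing in $s\in(a,0)$. Hence
$$f(s-t)^2\ge f(s)f(s-2t).$$
So $\log f$ is monotone and midpoint concave on $(a,0)$, and thus concave there. Because it is non-decreasing, its symmetric extension is concave too.

*Step 5: identification.* Equation (3.4) is condition (i) of Proposition 1 with $s^*=0$, and (ii) follows by symmetry. Thus $K_t=\ell^f_t$.

In all three cases the limit family is unique, so every $\kappa_t$ exists. Theorem 1 completes the proof. ∎

## 4. Attainable profiles

Cases (a) and (b) are attained by a constant process and by an independent family. We now show that case (c) cannot be narrowed.

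**Theorem 3.** *Every log-concave density is the profile of a stationary, monotone, continuous-time Markov chain on a countable subset of $\mathbb R_+$.*

Rescaling time replaces $f$ by $cf(c\,\cdot)$, so we may assume that $\sup f=1$. The function $h=f\circ F^{-1}$ is concave, because $h'=(\log f)'\circ F^{-1}$. Extend it continuously to $[0,1]$, and choose $p^*$ with $h(p^*)=1$.

While it is positive, $q(t)=F\{F^{-1}(p)-t\}$ solves $\dot q=-h(q)$. We therefore want a generator that multiplies suitable functions of growth $e^{pz}$ by about $-h(p)z$. We build blocks that do this for affine $h$, and then stack them.

### 4.1. Construction

For $v\in[-1,1]$, let
$$h_v(p)=1-v(1-p)\quad(v\ge0),\qquad h_v(p)=1-|v|p\quad(v\le0).$$
For $0<\theta<1$, write $\{p\in[0,1]:h_v(p)\ge\theta\}=[p_v^-(\theta),p_v^+(\theta)]$. This interval has length at least $1-\theta$, and its endpoints are continuous in $v$. There is a probability measure $\nu$ on $[-1,1]$ such that
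$$\{h\ge\theta\}=\Big[\int p_v^-(\theta)\,\nu(dv),\ \int p_v^+(\theta)\,\nu(dv)\Big],\qquad0<\theta<1. \tag{4.1}$$

To see this, note that the left endpoint of $\{h\ge\theta\}$ is a convex non-decreasing function of $\theta$. It vanishes at $0$ and is at most $p^*$. It is therefore a mixture of the functions $p_v^-(\theta)=(\theta-1+v)_+/v$, $0<v\le1$, with total mass at most $p^*$. The right endpoint similarly defines $\nu$ on $[-1,0)$, with mass at most $1-p^*$. Put the remaining mass at $0$.

Fix a sequence $(v_j)$ whose empirical distributions converge weakly to $\nu$.

*States.* Let $c_1=0$ and $c_{j+1}=c_j+j+j^2$. Block $j$ consists of the points $c_j+z_i$ for $0\le i\le N=j^3$, where $z_0=0$ and $z_i=j+i/j$ for $i\ge1$. Consecutive blocks share an endpoint. Within a block, set
$$w_0=1,\qquad w_i=e^{-z_i}-e^{-z_{i+1}}\quad(0<i<N),\qquad w_N=e^{-z_N},$$
and, for $i\ge1$,
$$S_i=\sum_{n<i}w_n\in[1,1+e^{-j}],\qquad J_i=S_i\sum_{n\ge i}w_n=S_ie^{-z_i}.$$
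The weights $\pi(c_j+z_i)\propto e^{-c_j}w_i$ agree at shared endpoints and define a probability distribution. At every state $z$ we have $\pi[z,\infty)\asymp e^{-z}$. The gaps between states are $o(z)$, so $-\log\pi(z,\infty)\sim z$.

*Moves.* Define four generators on a block, each acting as zero outside it:

- $U$ moves $i\to n$ at rate $w_n$, for each $n>i$;
- $D$ moves $i\to n$ at rate $w_n$, for each $n<i$;
- $U'$ moves $i-1\to i$ at rate $J_i/w_{i-1}$;
- $D'$ moves $i\to i-1$ at rate $J_i/w_i$.

With $v=v_j$, let
$$A_j=U+(1-v)D+vD'\quad(v\ge0),\qquad A_j=D+(1-|v|)U+|v|U'\quad(v<0).$$
The chain $Y$ has generator $L=\sum_jc_{j+1}A_j$. It is irreducible.

*Stationarity.* Under the weights $w_i$, each of the four generators carries flux $J_i$ across the cut between $i-1$ and $i$. The net flux of $A_j$ across each cut is therefore zero, so $\pi L=0$. The total flux is $O(\sum_jc_{j+1}j^3e^{-c_j})$, which is finite. Hence the jump chain is positive recurrent, and $Y$ is non-explosive with stationary law $\pi$. We take $Y$ stationary. Time reversal exchanges $U$ with $D$ and $U'$ with $D'$, so it replaces each $v_j$ by $-v_j$.

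*Monotonicity.* We use the following standard criterion (Anderson [1], Section 7.3). A non-explosive chain on $\{0,1,\dots\}$ with rates $q_{in}$ is stochastically monotone if
$$\sum_{n\ge m}q_{in}\le\sum_{n\ge m}q_{i+1,n}\quad(m>i+1),\qquad \sum_{n\le m}q_{in}\ge\sum_{n\le m}q_{i+1,n}\quad(m<i).$$
These conditions are preserved under sums. They hold trivially for $U'$ and $D'$. For $U$ and $D$, the side required to be smaller is either zero or equal to the other side. Thus both $Y$ and its reversal are stochastically monotone.

### 4.2. Estimates for the generator

**Proposition 4.**

(i) *If $0<p<1$ and $0<\theta<h(p)$, there is $g>0$ with $\log g(z)\sim pz$ and $Lg(z)\le-\{\theta+o(1)\}z\,g(z)$.*

(ii) *If $0<p<p^*$, there is a non-decreasing $g>0$ with $\log g(z)\sim pz$ such that $g_n=\min\{g,g(c_n)\}$ satisfies $Lg_n\ge-C_ng_n$ everywhere, with constants $C_n\sim h(p)c_n$.*

*Proof.* In both parts we set $g(0)=1$ and specify $g$ on each block up to a constant factor. Error terms are uniform over block $j$ as $j\to\infty$.

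(i) The point $p$ is interior to the interval (4.1). So there is $\tau\in(0,1)$ such that the numbers
$$p_j=(1-\tau)p^-_{v_j}(\theta)+\tau p^+_{v_j}(\theta)$$
have Cesàro limit $p$. They satisfy $h_{v_j}(p_j)\ge\theta$, and they lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$.

On block $j$ take $g\propto e^{p_jz_i}$, except that the value at $i=N$ is multiplied by $j$ when $v_j\ge0$. Summation by parts gives $\log g(z)\sim pz$. At every point of the block,
$$0\le Ug/g\le j\int_j^\infty e^{-\varepsilon z}\,dz=o(1).$$
For $i\ge1$ we have $Dg/g=-1+o(1)$, the main term coming from the jump to $0$. For $0<i<N$,
$$\frac{D'g}{g}\le-\frac{1-e^{-p_j/j}}{1-e^{-1/j}}=-p_j+o(1)\qquad(v_j\ge0),$$
$$\frac{U'g}{g}=S_{i+1}\frac{e^{p_j/j}-1}{e^{1/j}-1}=p_j+o(1)\qquad(v_j<0).$$
At $i=N$ these two quantities are, respectively, at most $-1+1/j$ and zero. At $i=0$ we have $Dg=D'g=0$, and $U'g/g\le e^{-\varepsilon j}$ when $v_j<0$.

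Consequently $A_jg/g\le-h_{v_j}(p_j)+o(1)\le-\theta+o(1)$ for $i\ge1$, and $A_jg/g=o(1)$ for $i=0$. Each state $z>0$ has index $i\ge1$ in exactly one block $j$, and $c_{j+1}\sim c_{j+2}\sim z$. This proves (i).

(ii) Put $\theta=h(p)$. If $\theta<1$, then $p$ is the left endpoint of $\{h\ge\theta\}$, and we take $p_j=p^-_{v_j}(\theta)$. If $\theta=1$, we take $p_j=p$. In both cases the Cesàro limit is $p$.

On block $j$ let $g\propto e^{p_ji/j}$, so that $\log g(z)\sim pz$. Then
$$Ug\ge0,\qquad U'g\ge0,\qquad Dg/g\ge-1-o(1),\qquad D'g/g\ge-p_j-o(1).$$
These bounds give $A_jg\ge-\{\theta+o(1)\}g$. For $\theta=1$ this is immediate. For $\theta<1$, either $p_j=0$ and $A_jg=0$, or $v_j>0$ and $h_{v_j}(p_j)=\theta$. Also $A_jg\ge0$ at $i=0$.

Finally, $A_jg_n=A_jg$ for $j<n$, and $A_jg_n=0$ for $j\ge n$. Multiplying by $c_{j+1}$ and summing proves (ii). ∎

### 4.3. Proof of Theorem 3

Let $0<t<p<p^*$, and write $\mathsf E_z$ for expectation given $Y_0=z$.

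Take $g$ from Proposition 4(i). Then $Lg\le Cg$ for some $C\ge0$. The process $g(Y_s)\exp\{-\int_0^s(Lg/g)(Y_r)\,dr\}$ is a non-negative local martingale, and hence a supermartingale. Split according to whether $Y$ stays above $(1-t/p)z$ until time $t$. Using the strong Markov property when it does not, we obtain
$$\mathsf E_zg(Y_t)\le g(z)e^{-t\theta(1-t/p)z+o(z)}+e^{Ct}\max_{y\le(1-t/p)z}g(y)\le e^{\{p-t\theta(1-t/p)\}z+o(z)},$$
where the last step uses $\theta\le1$.

Now take $g$ from Proposition 4(ii). Both $g_n$ and $Lg_n$ are bounded. Dynkin's formula therefore gives, for $c_n\le z<c_{n+1}$,
$$\mathsf E_zg(Y_t)\ge\mathsf E_zg_n(Y_t)\ge e^{-C_nt}g(c_n)=e^{\{p-th(p)\}z+o(z)}.$$

Standardize $Y$ by (2.1) and take any limit family. Let $\psi_t^-(p)$ and $\psi_t^+(p)$ be the infimum and supremum of $1-T_t(x,p)/x$ over $x>0$. Apply Property 4 and let $\theta\uparrow h(p)$. This gives
$$p-th(p)\le\psi^-_t(p)\le\psi_t^+(p)\le p-th(p)+t^2/p,\qquad0<t<p<p^*. \tag{4.2}$$

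For all $t>0$, the functions $\psi_t^\pm(p)$ lie in $[0,p]$, and are non-decreasing in $p$ and non-increasing in $t$. By (2.6),
$$(\psi^-_{t/n})^{\circ n}\le\psi_t^-\le\psi^+_t\le(\psi^+_{t/n})^{\circ n}.$$
By (4.2), the outer terms are Euler schemes for $\dot q=-h(q)$, with local error $O(n^{-2})$ on compact subsets of $(0,p^*)$. The function $h$ is Lipschitz on such sets. Both schemes therefore converge to $F\{F^{-1}(p)-t\}$ whenever this is positive. When it is zero, so are $\psi_t^\pm(p)$, by monotonicity in $t$.

This proves condition (i) of Proposition 1 with $s^*=F^{-1}(p^*)$. The reversed chain is given by the same construction for $h(1-\cdot)$, which corresponds to $f(-\,\cdot)$. So condition (ii) holds as well. Every limit family thus equals $(\ell_t^f)$, and Property 2 and Proposition 2 give (1.3). ∎

## 5. Non-stationary processes and discrete time

Without stationarity there is no single profile, but the representation (1.1) persists.

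**Theorem 4.** *Let $(X_t)_{t\in I}$, with $I\subset\mathbb R$, be a monotone Markov process whose bivariate decay rates exist. Then every $\kappa_{\mathbf t}$ exists. It is an exponent function if and only if each $\kappa_{(t_i,t_{i+1})}$ is convex. This holds in either of the following cases:*

(i) *the bivariate survivor functions $H$ satisfy $H(x,y)H(x',y')\ge H(x,y')H(x',y)$ for $x<x'$ and $y<y'$;*

(ii) *$I$ is an interval, and $\kappa_{(s,t)}(1,1)\to1$ locally uniformly as $t-s\downarrow0$.*

*Proof.* Properties 1 and 2 did not use stationarity, so the limits exist. Convexity is clearly necessary.

For sufficiency, write $\kappa^{(i)}=\kappa_{(t_i,t_{i+1})}$ and $\psi_i(p)=1-\inf_y\{\kappa^{(i)}(1,y)-py\}$. The function $\psi_i$ is convex and continuous on $[0,1]$, with $0\le\psi_i(p)\le p$. By convex duality,
$$\kappa^{(i)}(x,y)=\max_{0\le p\le1}[x\{1-\psi_i(p)\}+py].$$
Define distribution functions on $[0,d]$ recursively, starting from $F_d(s)=\min(s,1)$. Let $F_i=\psi_i\circ F_{i+1}$ on $[0,d-i]$, and let $F_i$ rise linearly to $1$ on $[d-i,d-i+1]$. Each $F_i$ is continuous and piecewise convex, so its right derivative $f_i$ is a density.

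For $i<j$, $F_i$ is a convex function of $F_j$ until $F_j$ reaches $1$, after which $f_j=0$. This gives (2.2). As in (2.3), it follows that $\int\max(xf_i,yf_{i+1})=\kappa^{(i)}(x,y)$. Now apply Proposition 2.

It remains to prove convexity. Let $\kappa$ be a bivariate decay rate, put $\phi=\kappa(1,\cdot)$, and define $\psi$ as above. By homogeneity, it suffices to show that $\phi$ is convex.

(i) For $c>1$ we have $\kappa(1,y)+\kappa(c,cy)\le\kappa(c,y)+\kappa(1,cy)$. Equivalently,
$$(1+c)\phi(y)\le c\phi(y/c)+\phi(cy).$$
So on $(0,\infty)$, the continuous function $\phi$ lies on or below each of its chords at the geometric midpoint. This implies convexity.

(ii) Suppose that $\phi$ exceeds its greatest convex minorant on a maximal interval $(y',y'')$. There the minorant is affine, with some slope $p\in[0,1]$. The Lipschitz property excludes $p=1$. Hence $y''<\infty$, and the closed set $C$ of minimizers of $\phi(y)-py$ contains $y'$ and $y''$ but no point between them.

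If $\psi(p)=0$, then for $y<y''$,
$$\phi(y)\le\kappa(y/y'',y)+1-y/y''=1+py,$$
which is a contradiction. Thus $0<\psi(p)\le p<1$.

Partition the time interval into $n$ pieces whose decay rates satisfy $\kappa^{(i)}(1,1)\le1+\varepsilon$. Put $p_n=p$ and $p_{i-1}=\psi_i(p_i)$, so that $p_0=\psi(p)$. By (2.4),
$$\phi(y)-(1-p_0)-py=\min\sum_{i=1}^n\{\kappa^{(i)}(y_{i-1},y_i)-(1-p_{i-1})y_{i-1}-p_iy_i\},$$
where the minimum is over sequences with $y_0=1$ and $y_n=y$.

Each summand is non-negative. It vanishes exactly when $y_i\in y_{i-1}C_i$, where $C_i$ is the set of minimizers of $\kappa^{(i)}(1,r)-p_ir$. So $C$ is the set of products $C_1\cdots C_n$. Comparison with $r=1$ shows that every point of $C_i$ is within $\varepsilon/\min(p_0,1-p)$ of $1$. By changing one factor at a time, we can pass from $y'$ to $y''$ inside $C$ in steps of ratio $1+O(\varepsilon)$. For small $\varepsilon$ this is impossible. ∎

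## 6. Connections to existing theory

In Sections 6.1 and 6.2 we assume case (c) of Theorem 1.

### 6.1. Dependence coefficients and extreme sets

The angular dependence function at lag $t$ is exactly the Pickands function of the storm process with profile $f$. Likewise, $1/\eta(t)$ is its extremal coefficient. Hence $\eta(t)<1$ at every positive lag, and
$$2-1/\eta(t)=\int\min\{f(s),f(s+t)\}\,ds\le F(-t/2)+\bar F(t/2).$$
Log-concave densities have exponentially bounded tails, so $\eta(t)\to1/2$ at least exponentially fast. Polynomial decay of residual dependence is therefore impossible in this class.

The profile also determines the decay rate of every non-empty increasing Borel set $B\subset\mathbb R_+^d$:
$$-u^{-1}\log\mathsf P\{(X_{t_1},\dots,X_{t_d})\in uB\}\to\inf_B\ell^f_{\mathbf t}.$$
For one bound, $B$ contains the orthant above each of its points. For the other, cover $B\cap[0,M]^d$ by finitely many orthants with vertices close to $B$. The probability that some component exceeds $uM$ is at most $de^{-uM}$.

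### 6.2. Conditional extremes

Let $\alpha(t)=\max\{\alpha:\kappa_t(1,\alpha)=1\}$. Under the assumptions of Nolde and Wadsworth [12], this is the slope of the Heffernan–Tawn location function.

By (1.3), $\kappa_t(1,\alpha)=1$ exactly when $\alpha f(s)\le f(s-t)$ almost everywhere. Hence $\alpha(t)=e^{-ct}$, where $c=\sup(\log f)'$ if $a=-\infty$, and $c=\infty$ otherwise. For a reversible process, (3.1) gives $2\eta(t)-1=F(-t/2)/F(t/2)$, and so
$$\alpha(t)=\lim_{r\to\infty}\{2\eta(r)-1\}^{2t/r}.$$
Thus the coefficients of [9] determine both the decay rates of [19] and this slope.

### 6.3. Examples

Table 1 summarizes the first three examples.

**Table 1.** Profiles and dependence coefficients.

| Example | Profile | $\eta(t)$ | $\alpha(t)$ |
|---|---|---|---|
| 1 | logistic | $(1+e^{-t})/2$ | $e^{-2t}$ |
| 2 | logistic convolved with uniform | $1/\{2F(t/2)\}$ | $e^{-(1-\beta)t}$ |
| 3 | reflected exponential | $1/(2-e^{-t})$ | $e^{-t}$ |

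**Example 1** (Ornstein–Uhlenbeck process). With correlation $\rho=e^{-t}$ we have $\eta(t)=(1+\rho)/2$. Theorem 2 gives $f(s)=1/(2\cosh^2s)$. Maximizing in (2.3) yields
$$\kappa_t(x,y)=\frac{x+y-2\rho\sqrt{xy}}{1-\rho^2}\qquad\text{if }\rho^2<y/x<\rho^{-2},$$
and $\max(x,y)$ otherwise. This recovers the bivariate normal formula of [19] from the diagonal alone. Here $1/p$ and $1/\psi_t(p)$ are related as in Nelson's hypercontractivity theorem [11].

**Example 2** (Linear birth–death process with immigration). Let $N_t$ have birth rate $\beta(n+1)$ and death rate $n$ in state $n$, where $\beta=e^{-\gamma}<1$. The stationary law is geometric, so $Y_t=\gamma N_t$ has tail $e^{-y+O(1)}$.

For $1<z<1/\beta$, the branching property gives $\mathsf E(z^{N_t}\mid N_0=n)=C_t(z)\zeta_t^n$, where $\dot\zeta=(1-\zeta)(1-\beta\zeta)$ and $\zeta_0=z$. The ratio $(\zeta_t-1)/(1-\beta\zeta_t)$ is proportional to $e^{-(1-\beta)t}$. Property 4 and Proposition 1 then give
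$$F(s)=\frac1\gamma\log\frac{1+e^{(1-\beta)s+\gamma/2}}{1+e^{(1-\beta)s-\gamma/2}}.$$

**Example 3** (Exponential autoregression). Let $X_t=\sum_{\tau_n\le t}e^{-(t-\tau_n)}E_n$, where $(\tau_n)$ is a unit Poisson process with independent standard exponential marks $E_n$. This is the continuous-time form of the model of Gaver and Lewis [7].

Its reversal can be written $X_0=\min\{e^tX_t,E/(1-e^{-t})\}$, with $E$ standard exponential and independent of $X_t$ [3]. The process is therefore monotone, and
$$\kappa_t(x,y)=(1-e^{-t})x+\max(e^{-t}x,y).$$
Its profile is $f(s)=e^s$ for $s<0$.

**Example 4** (The hypotheses are needed).

*Monotonicity in both directions.* Replace the sum in Example 3 by a maximum. The resulting Markov process is stochastically monotone forwards in time. It satisfies $Y_t=\max(e^{-t}Y_0,Z_t)$, where $Y_0$ and $Z_t$ are independent with tails $e^{-y+o(y)}$. Hence $\kappa_t(x,y)=\min\{x+y,\max(x,e^ty)\}$, which is not convex.

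*Continuous time.* Mix the law of $(X_0,X_1)$ in Example 3 equally with its transpose. This defines a reversible monotone chain in discrete time. Near the diagonal its decay rate is $x+y-e^{-1}\max(x,y)$, which is not convex.

*The Markov property.* Observe the Gaussian process with correlation $e^{-t^2}$ at times $0,1,2$. Its precision matrix $Q$ has $Q_{13}>0$, and $\kappa(\mathbf x)=\min\{\mathbf z^\top Q\mathbf z:\mathbf z\ge\sqrt{\mathbf x}\}$. On the non-empty open set where $Q\sqrt{\mathbf x}>\mathbf 0$, the minimizer is $\sqrt{\mathbf x}$, so $\partial_1\partial_3\kappa>0$. This is impossible for an exponent function, since (1.1) is submodular.

## 7. Discussion

Theorems 1 and 3 characterize the joint tail decay rates of stationary monotone Markov processes. They give an asymptotic justification for inverted max-stable models in this setting, and they identify which of those models can arise. For reversible processes, Theorem 2 reduces the decay rates on all rays and in all dimensions to the single function $\eta(t)$. This suggests estimating $\eta$ at several lags, fitting a symmetric log-concave profile through (3.1), and extrapolating with (1.3). We have not studied the sampling properties of this procedure.

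All the results are on the logarithmic scale. They identify the index of regular variation in [19] whenever that assumption holds, but they do not determine the slowly varying factor. We have also not determined which symmetric profiles arise from reversible processes, or from diffusions, since the chains of Section 4 are generally not reversible.
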